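# Infinite-Horizon Linear-Quadratic-Gaussian Control with Costly and Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu showed that a discounted LQG controller that pays a fixed price for each exact measurement of the state should measure at the times $kT$, for an integer $T$. This paper extends their theorem to noisy measurements of the full state of a vector plant. The initial state is known, and the sensor noise covariance $V$ is at most the process noise covariance $W$. We give conditions under which the $k$th measurement should be made at time $\lceil k\tau\rceil$ or $\lfloor k\tau\rfloor+1$, for a real number $\tau$. This holds at every price when the system matrix is normal and both noises are isotropic, and the bound $V\preceq W$ is then sharp. It holds on an explicit price range for general plants that satisfy an explicit bound on $V$, which for $V\ne0$ calls for full actuation. In both cases $\tau$ is determined by explicit break-even prices, and $V=0$ gives back the theorem of Huang and Zhu. For any plant with an invertible system matrix and $V=\varepsilon V_0\succ0$, with $\varepsilon$ small, the same form is optimal up to the break-even price of any fixed period, outside a set of prices of measure at most $\exp(-\gamma\log^2(1/\varepsilon))$.

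## I. Introduction

A controller that pays for sensing or communication has to decide when information is worth its price. Huang and Zhu [1] settled this question for discounted Linear-Quadratic-Gaussian (LQG) control with exact measurements. The optimal control is linear in the state estimate, and the optimal measurement strategy is periodic, with a period given by explicit price thresholds.

Their solution rests on a renewal property: an exact measurement erases the estimation error. A noisy measurement does not. The error covariance then depends on all earlier decisions through a matrix Riccati recursion, and the waiting times cannot be optimized one at a time. This paper identifies what replaces the integer period when the sensor is noisy but reasonably accurate.

### A. Related Works

The timing of measurements in LQG control goes back to Kushner [2] and to Meier, Peschon and Dressler [3], who separated it from the design of the control. Wu and Arapostathis [4] treat infinite horizons. For exact measurements, explicit solutions are given in [1], and by Antunes and Hespanha [5] under a rate constraint. For noisy vector systems, Zhao et al. [6] show that periodic schedules approximate the optimal average cost. They do not identify an optimal schedule.

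The work closest to ours is that of Dance and Silander [7]. For a scalar plant with $|A|\le1$ and any noise level, they prove that a threshold on the variance is optimal, and they describe the resulting schedules by mechanical words. Our break-even prices are ratios of marginal cost to marginal work, like the index they use. Leong, Dey and Quevedo [8] also study scalar threshold rules. They point out that vector covariances are only partially ordered, and show by example that threshold rules can fail for vector systems. Our contribution concerns the vector case.

The schedules below are mechanical words [9]. Their optimality in other problems, and the use of interchange arguments to prove it, are classical [10], [11]. The concavity of the Riccati map is also standard [12].

### B. Contributions

First, Theorem 1 gives the optimal strategy explicitly for two classes of vector plants with $V\preceq W$, and for block-diagonal combinations of them. It contains the main theorem of [1] as the case $V=0$. When $A$ is invertible and $V\succ0$, it also shows that periodicity fails: apart from the trivial case of zero feedback gain, every irrational period in the range covered is the unique optimum at some price.

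Second, Theorem 2 treats every plant with invertible $A$, with any number of inputs, when $V=\varepsilon V_0\succ 0$ is small. On a fixed range of periods, the same schedules are optimal except on a set of prices smaller than any power of $\varepsilon$. By contrast, all integer periods are suboptimal on price intervals of length at least a constant times $\varepsilon^2$.

The proofs use two observations. When $V\preceq W$, the reachable covariances are totally ordered. Along this order, concavity of the value function controls the gain from exchanging two consecutive decisions.

**Organization of the rest of the paper.** Section II states the problem and Section III gives the results. Section IV contains examples, two of which show the need for the hypotheses. The proofs are in the Appendix.

### C. Notation

The symbols $\preceq$ and $\prec$ denote the semidefinite and definite orders, and $\|\cdot\|$ is the spectral norm. The extreme eigenvalues of a matrix with real spectrum are $\lambda_{\min}$ and $\lambda_{\max}$. For a real function $f$, we write $f^\pm=\max(\pm f,0)$.

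## II. Formulation

Consider the system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=i_t(x_t+v_t),
$$
with known $x_0$. The noises are independent centered Gaussian vectors, with covariances $W\succ0$ for $w_t$ and $V\succeq0$ for $v_t$. The decision $i_t\in\{0,1\}$ depends on the data before time $t$, and $i_0=0$. The control $u_t$ may also depend on $(i_t,y_t)$. The cost is
$$
\mathbb E\sum_{t\ge0}\beta^t\big(x_t^\top Qx_t+u_t^\top Ru_t+O\,i_t\big),\tag{1}
$$
where $0<\beta<1$, $Q\succeq0$, $R\succ0$, and $O\ge0$ is the price of a measurement. As in [1], $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable. The model of [1] is the case $V=0$.

Let $P\succ0$ solve the discounted Riccati equation $P=Q+\beta A^\top PA-\varphi$, where
$$
H=R+\beta B^\top PB,\qquad K=\beta H^{-1}B^\top PA,\qquad \varphi=K^\top HK.
$$
The prediction and correction maps of the Kalman filter are
$$
h(\Sigma)=A\Sigma A^\top+W,\qquad g(M)=V-V(M+V)^{-1}V .
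$$
We write compositions as $hg$ and $gh$, and put $W_n=h^n(0)$.

A *schedule* is a deterministic sequence $s=(i_1,i_2,\dots)$. It determines the prior covariances $M_t=h(\Sigma_{t-1})$ and the posterior covariances $\Sigma_t$. Here $\Sigma_0=0$, $\Sigma_t=M_t$ if $i_t=0$, and $\Sigma_t=g(M_t)$ if $i_t=1$. Put
$$
F(s)=\sum_{t\ge1}\beta^t\operatorname{Tr}(\varphi\Sigma_t),\qquad N(s)=\sum_{t\ge1}\beta^ti_t .
$$

## III. Theoretical Analysis

We first reduce the problem to the choice of a schedule. We then rewrite the dynamic programming equation in terms of an exchange of two decisions, and use it to find the optimal strategies.

### A. An Equivalent Scheduling Problem

The following separation result is classical [3], [4].

**Lemma 1.** *The optimal value of (1) is*
$$
x_0^\top Px_0+\frac{\beta}{1-\beta}\operatorname{Tr}(PW)+\min_s\,[F(s)+O\,N(s)].
$$
*It is attained by any minimizing schedule together with $u_t=-K\hat x_t$, where $\hat x_t$ is the Kalman estimate.*

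*Proof.* See Appendix A.

We call a minimizing schedule *optimal*. For real $\tau\ge1$, define two schedules by their measurement times:
$$
s_\tau:\ \lceil k\tau\rceil,\qquad\qquad s_\tau^+:\ \lfloor k\tau\rfloor+1,\qquad k=1,2,\dots
$$
They coincide when $\tau$ is irrational. Let $s_\infty=s_\infty^+$ be the schedule that never measures, and let $\mathcal S$ be the family of all these schedules.

For rational $\tau=n/d$ in lowest terms, $s_\tau$ and $s_\tau^+$ first differ at time $n$. Their costs are equal at the *break-even price*
$$
\Lambda(\tau)=\frac{F(s_\tau^+)-F(s_\tau)}{N(s_\tau)-N(s_\tau^+)}=\frac{1-\beta^n}{(1-\beta)\beta^n}\big[F(s_\tau^+)-F(s_\tau)\big].\tag{2}
$$
Evaluating (2) requires no optimization, only two runs of the covariance recursion.

The *history* at time $t$ is the word $\omega=*\,i_1\cdots i_{t-1}$, where $*$ marks the known initial state. Its prior covariance is $M(\omega)=M_t$. We order histories by reading them from the right and comparing the first letters that differ, with
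$$
*<1<0 .
$$
Let $\mathcal Z=\{*1^k:k\ge0\}$.

**Lemma 2.** *Let $V\preceq W$.*

1. *If $\omega<\omega'$, then $M(\omega)\preceq M(\omega')$. The inequality is strict in the definite order if $A$ is invertible and $V\succ0$.*
2. *Always $\omega0>\omega$. If $\omega\notin\mathcal Z$, then $\omega1<\omega$. The histories $*<*1<*11<\cdots$ lie below all others.*

*Proof.* See Appendix B.

A set of histories *generates* the schedule that measures exactly when the current history is in the set. For $\tau=n/d$, let $\omega_\tau$ be the common history of $s_\tau$ and $s_\tau^+$ at time $n$.

**Lemma 3.** *For rational $\tau$, the sets $\{\omega\ge\omega_\tau\}$ and $\{\omega>\omega_\tau\}$ generate $s_\tau$ and $s_\tau^+$, respectively. Every upper set of histories generates a member of $\mathcal S$.*

*Proof.* See Appendix C.

### B. Dynamic Programming Equation with an Exchange of Decisions

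Let $U(\Sigma)$ be the infimum of $\operatorname{Tr}(\varphi\Sigma)+F+ON$ when the recursion starts from $\Sigma_0=\Sigma$. Then
$$
U(\Sigma)=\operatorname{Tr}(\varphi\Sigma)+\beta\min\{U(h\Sigma),\ O+U(gh\Sigma)\}.\tag{3}
$$
Define
$$
\begin{aligned}
c(M)&=\operatorname{Tr}\big(\varphi(M-gM)\big),\\
\Gamma(M)&=U(M)-U(gM)-O,\\
D(M)&=c(M)-(1-\beta)O-\beta\,[U(hgM)-U(ghM)].
\end{aligned}
$$
Thus $\Gamma$ is the advantage of measuring now, and $D$ is the advantage of the decisions $10$ over the decisions $01$. We write $\Gamma(\omega)$ for $\Gamma(M(\omega))$, and similarly for $c$ and $D$.

Substituting (3) for $U(M)$ and for $U(gM)$ gives
$$
\Gamma(\omega)=D(\omega)-\beta\,\Gamma^-(\omega0)+\beta\,\Gamma^+(\omega1).\tag{4}
$$
This identity transfers sign information from $D$ to $\Gamma$.

**Lemma 4.** *Let $V\preceq W$ and $\delta\ge0$.*

1. *If $D\ge-\delta$ on an upper set, then $\Gamma\ge-\delta/(1-\beta)$ there. If $\delta=0$, then $\Gamma\ge D$ there.*
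2. *If $D\le\delta$ on a lower set containing $\mathcal Z$, then $\Gamma\le\delta/(1-\beta)$ there. If $\delta=0$, then $\Gamma\le D$ there.*
3. *Suppose that, for some $k\ge0$, $D<0$ below $*1^k$ and $D\ge0$ at all other histories. Then $s_1$ is optimal if $\Gamma(*)\ge0$, and $s_1^+$ is optimal if $\Gamma(*)\le0$.*

*Proof.* See Appendix D.

Let $\omega<\omega'$ have priors $M$ and $M'$. We call this pair *regular* if, for some $\eta\ge0$,
$$
c(M')\ge(1+\eta)\,c(M),\qquad A(gM'-gM)A^\top\preceq\eta\,(hgM-ghM).\tag{5}
$$
This condition does not involve the price or the value function.

**Lemma 5.** *Let $V\preceq W$.*

1. *A regular pair satisfies*
$$
D(\omega')\ge(1+\eta)D(\omega)+\eta(1-\beta)O.\tag{6}
$$
2. *Let $\tau>1$ be rational, and let every pair containing $\omega_\tau$ be regular. Then $\Lambda(\tau)\ge0$, and both $s_\tau$ and $s_\tau^+$ are optimal at $O=\Lambda(\tau)$. At every price, $D(\omega_\tau)$ has the sign of $\Lambda(\tau)-O$.*
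3. *Let every pair whose smaller member is in $\mathcal Z$ be regular. Then $\Lambda(1)\ge0$, and both $s_1$ and $s_1^+$ are optimal at $O=\Lambda(1)$.*

*Proof.* See Appendix E.

### C. The Optimal Measurement and Control Strategies

Fix $\bar T\in\{1,2,\dots,\infty\}$, the largest period to be covered.

**Assumption 1.** We have $V\preceq W$. In some coordinates, $A$, $W$ and $V$ are block diagonal with the same partition; a single block is allowed. Each block, taken with the corresponding diagonal block of $\varphi$, satisfies one of the following conditions, in which the block index is omitted.

- **(a)** $AA^\top$, $W$ and $V$ are multiples of the identity.
- **(b)** With $\kappa=\lambda_{\max}(W^{-1}V)$ and $\rho_n=\lambda_{\min}(W^{-1}W_n)$, for all integers $1\le n\le\bar T$,
$$
\kappa^2\lambda_{\max}(W\varphi)+\kappa\,\frac{\operatorname{Tr}(\varphi W_{n+1})}{\rho_n^2}\le\lambda_{\min}(W\varphi).
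$$

The matrices $B$, $Q$, $R$ and $\varphi$ need not respect the partition.

**Remark 1.** Assumption 1 holds in each of the following cases.

- $V=0$, for every plant, with $\bar T=\infty$.
- $A$ is normal, $W=wI$ and $V=vI$ with $v\le w$, with $\bar T=\infty$. Here $A$ may be unstable and there may be a single input. The real normal form of $A$ provides blocks of type (a).
- $\varphi\succ0$ and $\kappa$ is small enough, with $\bar T$ finite. For instance, $\varphi\succ0$ when $A$ and $B$ are invertible. No commutation between $A$, $W$ and $V$ is needed. If $A$ is stable, one bound on $\kappa$ works for $\bar T=\infty$.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal Q$ be the set of rationals in $[1,\bar T]$.*

1. *The function $\Lambda$ is nonnegative and nondecreasing on $\mathcal Q$. At $O=\Lambda(\tau)$, both $s_\tau$ and $s_\tau^+$ are optimal.*
2. *Let $0\le O\le\Lambda(\bar T)$, or let $O\ge0$ be arbitrary if $\bar T=\infty$. Put*
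$$
\tau^*=\inf\{\tau\in\mathcal Q:\Lambda(\tau)\ge O\},\qquad\inf\emptyset=\infty .
$$
*If $\tau^*$ is rational and $\Lambda(\tau^*)<O$, then $s_{\tau^*}^+$ is optimal. Otherwise $s_{\tau^*}$ is optimal. With $u_t=-K\hat x_t$, this schedule minimizes (1) over all strategies.*
3. *Suppose also that $A$ is invertible, $V\succ0$ and $\varphi\ne0$. Then $\Lambda$ is strictly increasing on $\mathcal Q$. For each irrational $\tau\in(1,\bar T)$, the aperiodic schedule $s_\tau$ is the only optimal schedule at the price $\sup\{\Lambda(\sigma):\sigma\in\mathcal Q,\ \sigma<\tau\}$.*

*Proof.* See Appendix F.

**Remark 2.** For $V=0$ and an integer $T$, formula (2) becomes
$$
\Lambda(T)=\sum_{t=0}^{T-1}\frac{1-\beta^{t+1}}{1-\beta}\operatorname{Tr}\big(\varphi A^tW(A^\top)^t\big).
$$
An exact measurement resets the covariance to zero, so $s_{T+1}$ is optimal whenever $s_T^+$ is. Hence period $T$ is optimal for $\Lambda(T-1)\le O\le\Lambda(T)$, where $\Lambda(0)=0$. This is the threshold rule of [1, Theorem 2], with the transposes placed to match the dynamics.

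Condition (b) with $V\ne0$ excludes a singular nonzero $\varphi$, and so it excludes general underactuated plants. The next theorem covers them, at the expense of a very small set of prices.

**Theorem 2.** *Let $A$ be invertible, $\varphi\ne0$, and $V=\varepsilon V_0$ with $V_0\succ0$. Fix an integer $\bar T\ge2$. There are constants $\gamma,\varepsilon_0>0$, depending on $\bar T$, $V_0$ and the data of the problem other than $O$ and $\varepsilon$, such that the following hold for $0<\varepsilon<\varepsilon_0$. Put $e(\varepsilon)=\exp(-\gamma\log^2(1/\varepsilon))$.*

1. *For each rational $\tau\in(1,\bar T]$ with denominator at most $\gamma\log(1/\varepsilon)$, both $s_\tau$ and $s_\tau^+$ are optimal at $O=\Lambda(\tau)$.*
2. *A member of $\mathcal S$ is optimal at every price in $[0,\Lambda(\bar T)]$ outside a set of Lebesgue measure at most $e(\varepsilon)$. At the remaining prices in this interval, a member of $\mathcal S$ is within $e(\varepsilon)/(1-\beta)$ of the optimal cost.*
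3. *For each integer $1\le T<\bar T$, we have $\Lambda(T+\frac12)-\Lambda(T+\frac13)\ge\gamma\varepsilon^2$. Strictly between these two prices, no $s_{T'}$ with integer $T'$ is optimal.*

*Proof.* See Appendix G.

**Remark 3.** As $\varepsilon\to0$, $\Lambda(\bar T)$ tends to the noiseless threshold of Remark 2, by dominated convergence in (2). So the price range in Theorem 2 does not shrink with the noise.

## IV. Examples

**Non-integer periods.** Let $A$ be a planar rotation, $W=V=I$ and $\beta=1/2$, with any admissible $B$, $Q$ and $R$. Theorem 1 applies at every price. Summing (2) gives the following rounded values.

| $\tau$ | $1$ | $4/3$ | $3/2$ | $5/3$ | $2$ |
|---|---|---|---|---|---|
| $\Lambda(\tau)/\operatorname{Tr}\varphi$ | 0.54 | 1.07 | 1.13 | 1.22 | 1.57 |

At $O=1.1\operatorname{Tr}\varphi$, the optimal period lies in $[4/3,3/2]$. With an exact sensor it would be $2$.

The next two examples use a small discount factor. As $\beta\to0$, we have $P\to Q$ and $\varphi/\beta^2\to\varphi_0=A^\top QBR^{-1}B^\top QA$. Put $O=\beta^2o$. By (8) below, $\Gamma(M)/\beta^2\to c_0(M)-o$, where $c_0$ is $c$ with $\varphi_0$ in place of $\varphi$. So for small $\beta$, finitely many strict comparisons of $c_0$ with $o$ fix the first decisions of every optimal schedule.

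**The bound $V\preceq W$ is sharp.** Take a scalar plant with $B=Q=R=W=1$, any $V>1$, and $A=a$. Along the decisions $0,0,1$, the priors are
$$
M_1=1,\quad M_2=1+a^2,\quad M_3=1+a^2+a^4,\quad M_4=1+a^2g(M_3).
$$
For large $a$ we have $g(M_3)>1$, so $M_4>M_2$. The function $c_0$ is strictly increasing. Choose $o$ strictly between $c_0(M_2)$ and $\min\{c_0(M_3),c_0(M_4)\}$. Then every optimal schedule begins with $0011$. No member of $\mathcal S$ does, because a first measurement at time $3$ forces the second to be at time $5$ or later.

**A small ratio of noise to disturbance is not enough.** Take $Q=W=I$, $R=1$, any $0<\kappa\le1$, and
$$
A=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}2\\-1\end{pmatrix},\qquad V=\begin{pmatrix}\kappa&0\\0&0\end{pmatrix}.
$$
Then $\varphi_0=(1,-1)^\top(1,-1)$. After a measurement at time $1$, the prior is $M_2=I+\frac{\kappa}{1+\kappa}(1,1)^\top(1,1)$. At both $M=I$ and $M=M_2$,
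$$
c_0(M)=2-\frac{1}{\kappa^{-1}+(M^{-1})_{11}} .
$$
Since $(M_2^{-1})_{11}<1$, we get $c_0(M_2)<c_0(I)$. For $o$ between these values, every optimal schedule begins with $10$, and no member of $\mathcal S$ does. The inequalities persist if $V_{22}$ is made slightly positive. Hence no condition of the form $V\preceq\kappa W$ alone can replace Assumption 1.

## V. Conclusions

For the vector plants of Theorem 1, sensor noise turns the integer period of [1] into a real period determined by break-even prices. For every plant with invertible $A$ and a sufficiently accurate sensor, Theorem 2 gives the same form on a fixed range of periods, outside a superpolynomially small set of prices.

Several questions remain. We do not know whether the bound on the exceptional set is sharp. Partial measurements, uncertain initial states and the undiscounted cost are not treated. The problem with a held input, posed in [1], also remains open here.

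## Appendix

We begin with facts used throughout. They hold for any weight $\varphi\succeq0$, as do Lemmas 2–5.

In the semidefinite order, $g(M)$ is the minimum over $G$ of $GMG^\top+(I-G)V(I-G)^\top$. The minimum is attained at $G=V(M+V)^{-1}=g(M)M^{-1}$. Hence $g$ is monotone and concave, $0\preceq gM\preceq V$, $gM\preceq M$, and for this $G$,
$$
gM'-gM\preceq G(M'-M)G^\top.\tag{7}
$$

It follows that $U$ and $\tilde U(\Sigma)=U(\Sigma)-\operatorname{Tr}(\varphi\Sigma)$ are monotone and concave in $\Sigma$. They are concave in $O$, and Lipschitz in $O$ with constant $\beta/(1-\beta)$. Comparison with the schedule that always measures gives $0\le\tilde U\le\beta(O+\operatorname{Tr}\varphi V)/(1-\beta)$. Therefore
$$
0\le\Gamma(M)-c(M)+O\le\frac{\beta\,(O+\operatorname{Tr}\varphi V)}{1-\beta}.\tag{8}
$$

The *loss* of a schedule at time $t$ is $\ell_t=\Gamma^+(M_t)$ if $i_t=0$, and $\ell_t=\Gamma^-(M_t)$ if $i_t=1$. Telescoping (3), and using that $\tilde U$ is bounded, gives
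$$
F(s)+ON(s)=U(0)+\sum_{t\ge1}\beta^t\ell_t.\tag{9}
$$
So optimal schedules exist, and they are exactly the schedules with no loss.

As $\sigma\uparrow\tau\le\infty$, both $s_\sigma$ and $s_\sigma^+$ converge pointwise to $s_\tau$. As $\sigma\downarrow\tau$, they converge to $s_\tau^+$. For $\sigma<\tau$, the $k$th measurement times of $s_\sigma,s_\sigma^+,s_\tau$ are in nondecreasing order for every $k$.

### A. Proof of Lemma 1

Completing squares shows that, for every $n$,
$$
\begin{aligned}
&\mathbb E\sum_{t<n}\beta^t(x_t^\top Qx_t+u_t^\top Ru_t)+\beta^n\,\mathbb E\,x_n^\top Px_n\\
&\quad=x_0^\top Px_0+\sum_{t=1}^n\beta^t\operatorname{Tr}(PW)+\mathbb E\sum_{t<n}\beta^t(u_t+Kx_t)^\top H(u_t+Kx_t).
\end{aligned}
$$
By observability, $x_t$ is a fixed linear function of finitely many of the vectors $Q^{1/2}x_l$, $u_l$, $w_l$ with $l\ge t$. Hence $\beta^n\mathbb E|x_n|^2\to0$ for every strategy of finite cost.

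The decisions are functions of the observed data. So, given the data at time $t$, the state is Gaussian with mean $\hat x_t$ and with the covariance $\Sigma_t$ of the realized schedule. The conditional expectation of $(u_t+Kx_t)^\top H(u_t+Kx_t)$ is therefore at least $\operatorname{Tr}(\varphi\Sigma_t)$, with equality for $u_t=-K\hat x_t$. This proves the lower bound.

For a minimizing schedule and this control, drop the nonnegative terminal term and let $n\to\infty$. This proves the matching upper bound. ∎

### B. Proof of Lemma 2

The posterior covariance at a letter $*$ is $0$. At a letter $1$ it lies between $0$ and $V$, and at a letter $0$ it is at least $W\succeq V$. So the two posteriors are ordered at the first difference from the right. After that point, the same monotone maps act on both. If $V\succ0$, then $0\prec gM\prec V$ and $g$ is strictly monotone. If $A$ is invertible, then $h$ is strictly monotone. This proves part 1.

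For part 2, compare the letters that precede the final run of zeros, or the final run of ones. ∎

### C. Proof of Lemma 3

Let $\tau=n/d$ and $\alpha=1/\tau$. Along either schedule, define the phase
$$
\theta_t=(t-1)\alpha-\sum_{l<t}i_l .
$$
In both cases $\theta_1=0$ and $\theta_n=1-\alpha$. Up to time $t\ge1$, the schedule $s_\tau$ makes $\lfloor t\alpha\rfloor$ measurements and $s_\tau^+$ makes $\lceil t\alpha\rceil-1$. This gives the following descriptions.

- Along $s_\tau$, $i_t=1$ if and only if $\theta_t\ge1-\alpha$. Histories ending in $*$, $1$, $0$ have phases in $\{0\}$, $[0,\alpha)$, $[\alpha,1)$, respectively.
- Along $s_\tau^+$, $i_t=1$ if and only if $\theta_t>1-\alpha$. The corresponding ranges are $\{0\}$, $(0,\alpha]$, $(\alpha,1]$.

Deleting a common last letter from two histories does not change the difference of their phases. So, along one schedule, a smaller history has a strictly smaller phase. The only exception is along $s_\tau$, where the phases may be equal if the smaller history is the shorter one. This exception cannot occur for a history below $\omega_\tau$, because $\theta_t=1-\alpha$ makes $t\alpha$ an integer, which is impossible for $t<n$. Comparing each history with $\omega_\tau$ proves the first claim.

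Now let an upper set $\mathcal R$ generate $s$. Write $s\ge s'$ if the two schedules are equal or $s$ measures at their first difference. This is a total order, preserved under pointwise limits, and larger sets generate larger schedules. Thus $s\ge s_\sigma$ if $\omega_\sigma\in\mathcal R$, and $s\le s_\sigma^+$ otherwise.

Let $\tau$ be the infimum of the rationals $\sigma$ with $\omega_\sigma\in\mathcal R$. Letting $\sigma\uparrow\tau$ gives $s\le s_\tau$; this is trivial if $\tau=1$. If $\tau=\infty$, or if $\tau$ is rational and $\omega_\tau\in\mathcal R$, then $s=s_\tau$. In the remaining cases $s\le s_\tau^+$, and $s\ge s_\sigma$ for a sequence $\sigma\downarrow\tau$. Hence $s=s_\tau^+$. ∎

### D. Proof of Lemma 4

1) By Lemma 2, an upper set is closed under appending $0$. On it, (4) gives $\Gamma^-(\omega)\le\delta+\beta\Gamma^-(\omega0)$. Since $\Gamma^-\le O$ by (8), iteration gives $\Gamma^-\le\delta/(1-\beta)$. If $\delta=0$, then $\Gamma^-(\omega0)=0$, and (4) gives $\Gamma\ge D$.

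2) A lower set containing $\mathcal Z$ is closed under appending $1$. On it, $\Gamma^+(\omega)\le\delta+\beta\Gamma^+(\omega1)$. For $k\ge1$ we have $M(\omega1^k)\preceq h(V)$, so $\Gamma^+(\omega1^k)$ is bounded by (8). We conclude as in part 1.

3) By part 1, $\Gamma\ge0$ at every history $\omega\ge *1^k$. This includes every history containing a $0$. So $s_1^+=0111\cdots$ has no loss if $\Gamma(*)\le0$.

For $j<k$, the inequalities $\Gamma(*1^j)\ge0$ and $D(*1^j)<0$ force $\Gamma(*1^{j+1})>0$, by (4). So $s_1$ has no loss if $\Gamma(*)\ge0$. ∎

### E. Proof of Lemma 5

1) Put $E(M)=U(hgM)-U(ghM)$. It is nonnegative, because $hgM\succeq W\succeq V\succeq ghM$. By (5),
$$
hgM'\preceq hgM+\eta\,(hgM-ghM).
$$
Apply monotonicity of $U$, and then concavity along the line through $ghM$ and $hgM$. This gives $U(hgM')\le U(hgM)+\eta E(M)$. Also $U(ghM')\ge U(ghM)$. Hence $E(M')\le(1+\eta)E(M)$. Together with the first inequality in (5), this proves (6).

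2) Since $\tau>1$, the history $\omega_\tau$ contains a $0$. So $\{\omega\le\omega_\tau\}$ contains $\mathcal Z$. The function $O\mapsto D(\omega_\tau)$ is continuous, and it is negative for $O>c(\omega_\tau)/(1-\beta)$.

It is nonnegative at $O=0$. Otherwise (6) would give $D<0$ on $\{\omega\le\omega_\tau\}$, and Lemma 4 would give $\Gamma(\omega_\tau)<0$, contrary to (8). So the function has a root.

At any root, (6) gives $D\ge0$ on $\{\omega\ge\omega_\tau\}$ and $D\le0$ on $\{\omega\le\omega_\tau\}$. By Lemma 4, $\Gamma$ has the same weak signs. By Lemma 3 and (9), both $s_\tau$ and $s_\tau^+$ are optimal. Their costs are therefore equal, so the root is $\Lambda(\tau)$. Uniqueness of the root gives the sign statement.

3) At $O=0$ we have $\Gamma(*)\ge0$. For large $O$ we have $D<0$ on $\mathcal Z$, and so $\Gamma(*)<0$ by Lemma 4. Choose a price with $\Gamma(*)=0$.

At this price $D$ is not negative on all of $\mathcal Z$, again by Lemma 4. Take the least $k$ with $D(*1^k)\ge0$. By (6), part 3 of Lemma 4 applies. So $s_1$ and $s_1^+$ are both optimal, and the price is $\Lambda(1)$. ∎

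### F. Proof of Theorem 1

**Regularity within a block.** Consider one block. Let $\omega<\omega'$, where $\omega$ ends in exactly $n-1$ zeros and $n\le\bar T$. We show that this pair is regular. Since $W\succeq V\succeq ghM$, we have $hgM-ghM\succeq A\,g(M)A^\top$. So it is enough to find $\eta\ge0$ with
$$
c(M')\ge(1+\eta)c(M),\qquad gM'-gM\preceq\eta\,gM .
$$

In case (a), write $M=\mu I$, $M'=\mu'I$ and $V=vI$. Define $\eta$ by
$$
1+\eta=\frac{\mu'/(\mu'+v)}{\mu/(\mu+v)} .
$$
Then $gM'=(1+\eta)gM$ and $c(M')=(1+\eta)(\mu'/\mu)c(M)$, as required.

In case (b), use coordinates in which $W=I$. Then $V\preceq\kappa I$ and $\rho_nI\preceq W_n\preceq M\preceq W_{n+1}$. Put $\Delta=M'-M$ and $\eta=\kappa\operatorname{Tr}\Delta/\rho_n^2$. By (7), with $G=g(M)M^{-1}$,
$$
gM'-gM\preceq(\operatorname{Tr}\Delta)\,g(M)M^{-2}g(M)\preceq\frac{\operatorname{Tr}\Delta}{\rho_n^2}\,g(M)^2\preceq\eta\,gM .
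$$
Also $\|G\|\le\kappa$. Hence (7) and condition (b) give
$$
c(M')-c(M)\ge\big(\lambda_{\min}(\varphi)-\kappa^2\lambda_{\max}(\varphi)\big)\operatorname{Tr}\Delta\ge\eta\operatorname{Tr}(\varphi W_{n+1})\ge\eta\,c(M).
$$
In both cases $\eta>0$ if $V\ne0$ and $M'\ne M$.

**Part 1.** For $\tau\in\mathcal Q$, the history $\omega_\tau$ ends in $\lfloor\tau\rfloor-1$ zeros, and smaller histories end in no more zeros than that. So Lemma 5 applies to each block $j$. It shows that $s_\tau$ and $s_\tau^+$ minimize $F_j+\Lambda_j(\tau)N$, where $F_j$ and $\Lambda_j\ge0$ are the quantities of that block.

All covariances are block diagonal, so $F=\sum_jF_j$ and $\Lambda=\sum_j\Lambda_j$. Adding over the blocks shows that both schedules minimize $F+\Lambda(\tau)N$.

If $s$ is optimal at $O$ and $s'$ is optimal at $O'$, adding the two optimality inequalities gives
$$
(O'-O)\big(N(s)-N(s')\big)\ge0.\tag{10}
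$$
Since $N(s_\sigma)>N(s_\tau)$ for $\sigma<\tau$, the function $\Lambda$ is nondecreasing. The same holds for each $\Lambda_j$.

**Part 2.** The prices at which a given schedule is optimal form an interval, because $U(0)$ is concave in $O$. By Fatou's lemma, a pointwise limit of schedules that are optimal at converging prices is optimal at the limiting price.

Let $O_-=\sup_{\sigma<\tau^*}\Lambda(\sigma)$, with $O_-=0$ if $\tau^*=1$. Then $O_-\le O$, and $s_{\tau^*}$ is optimal at $O_-$. There are three cases.

- If $\tau^*=\infty$, then $s_\infty$ stays optimal at all higher prices, since $N(s_\infty)=0$.
- If $\tau^*$ is rational and $\Lambda(\tau^*)\ge O$, then $s_{\tau^*}$ is optimal on $[O_-,\Lambda(\tau^*)]$, which contains $O$.
- Otherwise $\tau^*<\bar T$, and $s_{\tau^*}^+$ is optimal at $\inf_{\sigma>\tau^*}\Lambda(\sigma)\ge O$. It is also optimal at $\Lambda(\tau^*)<O$ if $\tau^*$ is rational, and at $O_-$ if $\tau^*$ is irrational. So it is optimal at $O$.

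Lemma 1 gives the statement about (1).

**Part 3.** First work in one block $j$ with $\varphi_j\ne0$. There $c>0$, so by (8) only $s_1$ is optimal at price $0$. Hence $\Lambda_j>0$. By Lemma 2, $\eta>0$ for all the pairs considered above.

Let $\tau>1$ be in $\mathcal Q$, and take the price $\Lambda_j(\tau)$. By (6) and Lemma 4, $\Gamma>0$ above $\omega_\tau$ and $\Gamma<0$ below it. So $s_\tau$ and $s_\tau^+$ are the only optimal schedules. Therefore $\Lambda_j$ is strictly increasing, and so is $\Lambda$.

Now let $\tau$ be irrational, and take the price $O_j=\sup_{\sigma<\tau}\Lambda_j(\sigma)$. For $1<\sigma<\tau<\sigma'$ in $\mathcal Q$, we have $\Lambda_j(\sigma)<O_j<\Lambda_j(\sigma')$. Lemmas 5 and 4 give $\Gamma<0$ on $\{\omega\le\omega_\sigma\}$ and $\Gamma>0$ on $\{\omega\ge\omega_{\sigma'}\}$.

Given $t$, choose $\sigma$ and $\sigma'$ so that $s_\sigma$ and $s_{\sigma'}$ agree with $s_\tau$ up to time $t$. By Lemma 3, each decision of $s_\tau$ up to time $t$ is then strictly optimal. So $s_\tau$ is the only optimal schedule of this block.

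Finally, define $O_l$ in the same way for every block $l$. The price in the theorem is $\sum_lO_l$, and $s_\tau$ is optimal for every block $l$ at $O_l$. Any optimal schedule for the whole plant must therefore be optimal for each block. In particular it equals $s_\tau$. ∎

### G. Proof of Theorem 2

Use coordinates in which $W=I$, and take $\varepsilon$ so small that $V\preceq I/2$. The constants $C,C_1,C_2>1$ below depend only on the fixed data, and $C$ may change from line to line.

**Step 1: Differences of covariances.** Let $I\preceq M\preceq W_{\bar T+1}$ and $aI\preceq\Delta\preceq bI$, where $0\le a\le b\le\infty$. We have
$$
g(M+\Delta)-g(M)=\varepsilon^2V_0\big[(M+V)^{-1}-(M+V+\Delta)^{-1}\big]V_0 .
$$
The bracket is monotone in $\Delta$. At $\Delta=aI$ its eigenvalues are $a/(x(x+a))$, where $x\in[1,C]$ runs over the eigenvalues of $M+V$. Hence
$$
C^{-1}\varepsilon^2\min(a,1)\,I\preceq g(M+\Delta)-g(M)\preceq C\varepsilon^2\min(b,1)\,I.\tag{11}
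$$
The upper bound needs only $M\succeq I$.

Let $\omega<\omega'$, and suppose that their longest common suffix contains $j$ ones and no $\bar T$ consecutive zeros. Just before this suffix, $\omega$ has the letter $*$ or $1$. So all its later priors, including $M$, are at most $W_{\bar T+1}$. At that position, the difference $\Delta_0$ of the two posteriors is of one of two kinds.

- If $\omega'$ has the letter $0$, then $\Delta_0\succeq I/2$. Put $\xi=1$.
- If the letters are $*$ and $1$, then $\frac23V\preceq\Delta_0\preceq V$. Put $\xi=\varepsilon$.

Between measurements, the difference changes by $\Delta\mapsto A^n\Delta(A^\top)^n$ with $n\le\bar T$. Since $A$ is invertible, repeated use of (11) gives
$$
M'-M\succeq C^{-(j+1)}\varepsilon^{2j}\xi\,I,\qquad gM'-gM\preceq C^{j+1}\varepsilon^{2j+2}\xi\,I .
$$
With this $C$, put
$$
\eta=\frac{\operatorname{Tr}\varphi}{2\operatorname{Tr}(\varphi W_{\bar T+1})}\,C^{-(j+1)}\varepsilon^{2j}\xi.\tag{12}
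$$
We have $hgM-ghM\succeq I/2$, $c(M)\le\operatorname{Tr}(\varphi W_{\bar T+1})$, and
$$
c(M')-c(M)\ge\operatorname{Tr}\varphi\,\big(C^{-(j+1)}-C^{j+1}\varepsilon^2\big)\varepsilon^{2j}\xi .
$$
So both inequalities in (5) hold whenever $C_1^{j+1}\varepsilon^2\le1$, for a suitable $C_1$. Set
$$
m=\big\lfloor 2\log(1/\varepsilon)/\log C_1\big\rfloor,
$$
and take $\varepsilon$ so small that $m\ge3$.

**Step 2: Classes of histories, and part 1.** Read a history from the right. Stop on reading the $m$th one, or $\bar T$ consecutive zeros, or $*$. Histories for which the same string is read form a *class*. We call a class *full* if the reading stops at the $m$th one.

Classes are intervals of the order. The strings read are prefix-free and have length at most $\bar Tm$, so there are at most $3^{\bar Tm}$ classes. By Step 1, **any two histories in different classes form a regular pair**.

If $\tau\in(1,\bar T]$ has denominator at most $m$, then $\omega_\tau$ has fewer than $m$ ones and no $\bar T$ consecutive zeros. It therefore forms a class by itself, and Lemma 5 proves part 1.

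In particular, this applies to $\omega_{\bar T}=*0^{\bar T-1}$. We obtain $\Lambda(\bar T)\le\operatorname{Tr}(\varphi W_{\bar T})/(1-\beta)\le C$. For $O<\Lambda(\bar T)$, we also obtain $D>0$ on $\{\omega\ge\omega_{\bar T}\}$.

**Step 3: $D$ is nearly constant on a full class.** Let $O\le\Lambda(\bar T)$. The function
$$
J(M)=\min\{U(M),\,O+U(gM)\}
$$
is monotone and concave on $M\succ0$, and $0\le J\le C$. Hence $J((1+a)M)\le(1+a)J(M)$ for $a\ge0$. For $I\preceq M\preceq M'$, this gives $0\le J(M')-J(M)\le C\|M'-M\|$.

By (3), $U$ is then Lipschitz on ordered pairs, uniformly in $\varepsilon$. By (7), so is $D$.

For two histories in a full class, the posteriors at the $m$th most recent measurement differ by at most $V$. The remaining $m-1$ measurements and (11) give $\|M'-M\|\le C^m\varepsilon^{2m-1}$. So $D$ varies by at most $\delta=(C\varepsilon)^m$ on a full class.

**Step 4: Part 2.** Fix $O<\Lambda(\bar T)$. Call a class *mixed* if it contains a history with $D<0$ and a history with $D\ge0$.

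Suppose that no class is mixed. By (6), $\{D\ge0\}$ is an upper set. If it misses $\mathcal Z$, the schedule it generates is optimal by Lemma 4, and belongs to $\mathcal S$ by Lemma 3. If it meets $\mathcal Z$, then $s_1$ or $s_1^+$ is optimal by Lemma 4.

Now suppose that a class $\mathcal K$ is mixed. By (6), $D<0$ below $\mathcal K$ and $D\ge0$ above it. Let $s'$ be generated by the histories in or above $\mathcal K$, and let $s''$ be generated by those above $\mathcal K$. Both schedules belong to $\mathcal S$.

By Step 2, $\mathcal K$ lies below $\omega_{\bar T}$, so neither schedule contains $\bar T$ consecutive zeros. The two schedules agree until their first visit to $\mathcal K$. If this visit occurs, call its time $n$. In that case $\mathcal K$ is full, since a mixed class is not a single history.

There are two cases.

- If $\mathcal K$ misses $\mathcal Z$, then Lemma 4 gives $\Gamma\le0$ below $\mathcal K$ and $\Gamma\ge0$ above it. So there is no loss before time $n$. If $\mathcal K$ is never visited, $s'$ is optimal.
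- If $\mathcal K$ meets $\mathcal Z$, it is the class of histories ending in $1^m$. Both schedules begin with $01^m$, and $n=m+2$.

It remains to treat the prices at which $\mathcal K$ is mixed and visited. Then $|D|\le\delta$ on $\mathcal K$ by Step 3. In both cases, the histories in or below $\mathcal K$ include $\mathcal Z$. By Lemma 4, every loss of $s'$ and $s''$ is at most $\delta/(1-\beta)$. No loss occurs before time $n-m-1$. So (9) gives
$$
\big|F(s')-F(s'')+O\,(N(s')-N(s''))\big|\le\frac{\beta^{\,n-m-1}\delta}{(1-\beta)^2}.
$$
The measurement times of two members of $\mathcal S$ are ordered term by term. Since $s'$ measures at time $n$ and $s''$ does not, $N(s')-N(s'')\ge(1-\beta)\beta^n$.

The schedules $s'$, $s''$ and the time $n$ depend only on $\mathcal K$. So the prices in question lie in an interval of length at most $2\beta^{-m-1}\delta/(1-\beta)^3$. Summing over the classes, the exceptional prices lie in a set of measure at most
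$$
3^{\bar Tm}\,\frac{2\beta^{-m-1}(C\varepsilon)^m}{(1-\beta)^3}\le(C_2\varepsilon)^m\le e(\varepsilon),
$$
provided that $\gamma$ and $\varepsilon_0$ are small enough.

The prices $0$ and $\Lambda(\bar T)$ are not exceptional. So for an exceptional price $O$, there is a non-exceptional $O'\ge0$ with $O-e(\varepsilon)/\beta\le O'\le O$. Since $N\le\beta/(1-\beta)$, a member of $\mathcal S$ that is optimal at $O'$ is within $e(\varepsilon)/(1-\beta)$ of the optimum at $O$.

**Step 5: Part 3.** The relevant histories are
$$
\omega_{T+1/3}=*\,0^T1\,0^{T-1}1\,0^{T-1}\ <\ \omega_{T+1/2}=*\,0^T1\,0^{T-1}.
$$
For this pair $j=1$ and $\xi=1$, so (12) gives $\eta\ge\varepsilon^2/C$.

At $O=\Lambda(T+\frac13)$, both $D$ and $\Gamma$ vanish at $\omega_{T+1/3}$. By (8), $O\ge c(\omega_{T+1/3})\ge\frac12\operatorname{Tr}\varphi$. Then (6) gives $D(\omega_{T+1/2})\ge\varepsilon^2/C$. The function $O\mapsto D(\omega_{T+1/2})$ is Lipschitz with a constant depending only on $\beta$, and it has the sign of $\Lambda(T+\frac12)-O$. This proves the bound on the difference of the two prices, after decreasing $\gamma$ if necessary.

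Strictly between these prices, (10) shows that every optimal schedule $s$ satisfies
$$
N(s_{T+1})<N(s_{T+1/2})\le N(s)\le N(s_{T+1/3})<N(s_T).
$$
This excludes every integer period. ∎
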